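\documentclass[a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Reachable States and Finite Time Ionization for Point Interaction Controls in 3-D Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quantum particle in 3-D driven by one point interaction, whose real strength is a control of unrestricted size. For every initial state and every finite time, the weak closure of the set of controlled trajectories is convex: it consists of all the solutions of the free Schr\"odinger equation off the interaction point whose norm never exceeds the initial one. As a consequence, the bound state can be ionized exactly in any time above a finite positive threshold, and not even approximately below it. We also characterize the optimal probability of capture. For two states the situation is opposite: a local decay estimate, uniform in the control, shows that no control keeps two orthogonal states localized. The proofs use a nonlinear Riemann--Hilbert problem and a two-particle virial identity.
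\end{abstract}

\section{Introduction}

A point interaction of variable strength, formally
\[
H_{\alpha(t)}=-\Delta+\alpha(t)\,\delta(x),\qquad x\in\R^3 ,
\]
is the simplest model of a short range force used as a control. At each time it has at most one bound state, and the rest of its spectrum is continuous \cite{AGHH}. For periodic strengths, the long time ionization of such models was studied in \cite{CCLR,CDFM}. Mantile \cite{M1} considered the transfer from scattering states to the bound state as a local control problem. He closed his paper with two questions: the global controllability of this transfer, and ionization in finite time.

Later results on singular controls mostly concern confined particles. For a delta potential in a box, local controllability is studied in \cite{M2} and approximate controllability in large time in \cite{BLP}. On the circle, five controls, some of them singular, steer a large class of states exactly in small time \cite{BDR}. Lonigro \cite{L} characterizes approximate controllability for bounded rank one controls and discrete spectrum. He also shows that it fails in small time, and in an infinite waveguide. For regular potentials there are systems with a positive minimal control time \cite{BCT,BBS} and systems with zero minimal time \cite{BP}. When there is an obstruction, these works bound the set of states reachable at a given time, but do not determine it.

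In this work we determine the closure of this set for a point interaction, for all initial states and all times. A controlled trajectory obeys two evident constraints: it solves the free equation away from the origin, and it does not create mass. We prove that, in the closure, there is no other constraint. The bilinear control problem thus becomes a linear problem with a convex state constraint, and this answers both questions of \cite{M1}. We then show that this flexibility is limited to one state at a time: pairs of states satisfy a decay estimate whose constant does not depend on the control.

Our controls use a very deep bound state as a reservoir of mass. The resonant coupling of a bound state to the continuum by a modulated scattering length is known in the physics of cold atoms \cite{S,SLP}, where a second harmonic is also used to reduce losses \cite{G}. The absorption of a wave packet by a tailored coupling to a discrete level goes back to \cite{CZKM}, and convexification by unbounded controls is familiar in finite dimension \cite{KBG}. The estimate for pairs belongs to the family of interaction Morawetz inequalities \cite{CKSTT,PV}.

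\section{The Point Interaction Model and the Main Results}

Scalar products are antilinear in the first argument. We split $\psi\in L^2(\R^3)$ as
\[
\psi(x)=\frac{u(|x|)}{\sqrt{4\pi}\,|x|}+\psi^\perp(x),\qquad u\in L^2(0,\infty),
\]
with $\psi^\perp$ orthogonal to all radial functions. We call $u$ the radial part of $\psi$, and we identify a radial state with its radial part. For $\alpha\in\R$, the operator $H_\alpha$ acts on $\psi^\perp$ as the free Laplacian, and on $u$ as $-d^2/dr^2$ with the boundary condition
\begin{equation}
u'(0)=4\pi\alpha\,u(0) \label{robin}
\end{equation}
(see \cite{AGHH}, Chapter I.1). Note that $H_0$ is not the free Laplacian. All the $H_\alpha$ coincide with $-\Delta$ on
\[
\mathcal D_0=\{\chi\in H^2(\R^3):\chi(0)=0\},
\]
whose radial part is $H^2_0(0,\infty)$. The spectrum of $H_\alpha$ is absolutely continuous, except for one eigenvalue $-16\pi^2\alpha^2$ when $\alpha<0$. The corresponding normalized eigenfunction $\psi_\alpha$ is radial, with radial part $\sqrt{8\pi|\alpha|}\,e^{-4\pi|\alpha|r}$.

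A real function $\alpha\in W^{1,1}(0,T)$ defines a unitary propagator $U_\alpha(t)$ for the equation $i\psi'=H_{\alpha(t)}\psi$ (Appendix A). We fix $\bar\alpha<0$. As in \cite{M1}, a \emph{control} is a real function with $\alpha-\bar\alpha\in H^1_0(0,T)$, and no bound is imposed on its size. A control is \emph{smooth} if $\alpha-\bar\alpha\in C_c^\infty(0,T)$.

Consider the free equation off the origin, with no boundary condition:
\begin{equation}
i\frac{d}{dt}(\chi,v(t))=(-\Delta\chi,v(t))\qquad\forall\chi\in\mathcal D_0. \label{lin}
\end{equation}
Given a unit vector $\phi$, a \emph{relaxed trajectory} is a weakly continuous solution $v:[0,T]\to L^2$ of (\ref{lin}) such that
\[
v(0)=\phi,\qquad \|v(t)\|\le1\quad\forall t\in[0,T].
\]
The relaxed trajectories form a convex set $\mathcal K_T(\phi)$. We put $K_T(\phi)=\{v(T):v\in\mathcal K_T(\phi)\}$.

\begin{theorem}\label{T1}
Let $\|\phi\|=1$ and $T>0$. The following statements hold both when $\alpha$ ranges over all controls and when it ranges over the smooth ones.

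(i) $\mathcal K_T(\phi)$ is the closure of the set of trajectories $U_\alpha(\cdot)\phi$ for the weak $L^2$ convergence, uniform in time. The set $K_T(\phi)$ is weakly compact, and the norm closure of the reachable set $\{U_\alpha(T)\phi\}$ is
\[
K_T(\phi)\cap\{\psi:\|\psi\|=1\}.
\]

(ii) Let $L:L^2\to\R^d$ be real linear and continuous. Every interior point of $LK_T(\phi)$ is exactly equal to $LU_\alpha(T)\phi$ for some $\alpha$.

(iii) For every $\eta\in L^2$,
\begin{equation}
\sup_\alpha\re(\eta,U_\alpha(T)\phi)=\inf_{\chi\in C^1([0,T];\mathcal D_0)}\Big\{\re(\chi(0),\phi)+\int_0^T\|i\chi'+\Delta\chi\|\,dt+\|\eta-\chi(T)\|\Big\}. \label{dual}
\end{equation}
\end{theorem}

\begin{remark}
Any device placed at the origin which does not create mass produces a relaxed trajectory, whatever its internal structure. By (i), the point interaction imitates all such devices on a given initial state. Each $\chi$ in (\ref{dual}) gives a speed limit for the transfer from $\phi$ to $\eta$, and (iii) says that this family of speed limits is complete. The proof works for any rank one singular control satisfying hypothesis (H) of Section 3.
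\end{remark}

The map studied in \cite{M1} is the final amplitude of the bound state,
\[
F_T(\alpha)=(\psi_{\bar\alpha},U_\alpha(T)\phi).
\]

\begin{theorem}\label{T2}
Let $\phi=\psi_{\bar\alpha}$. There is a number $\tau\in(\frac1{50},\pi)$, independent of $\bar\alpha$, with the following property. Set $T_*=\tau/(16\pi^2\bar\alpha^2)$. If $T>T_*$, then $F_T(\alpha)=0$ for some smooth control. If $T<T_*$, then $\inf_\alpha|F_T(\alpha)|>0$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\phi$ be a unit vector with radial part $u\neq0$, and let $\mathcal P(\phi)=\sup_{T,\alpha}|F_T(\alpha)|^2$.

(i) For every $T>0$, the closure of the range of $F_T$ is a compact convex set with nonempty interior. Every point of this interior is attained by a smooth control.

(ii) We have $\mathcal P(\phi)=1-\inf\{\|\psi\|^2:\psi\in K_T(\phi),\ T>0\}$. Every $z\in\C$ with $|z|^2<\mathcal P(\phi)$ is a value of $F_T$ for all large $T$.

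(iii) Let $\mathcal Fu$ be the unitary Fourier transform of $u$, extended by zero to $r<0$. Then
\begin{equation}
\mathcal P(\phi)\ge\int_{-\infty}^0|\mathcal Fu(k)|^2dk. \label{inc}
\end{equation}
If $\phi$ is radial and $\phi_R$ is the radial state $u(\cdot-R)$, then $\mathcal P(\phi_R)$ tends to the right hand side of (\ref{inc}) as $R\to\infty$. In particular, the infimum of $\mathcal P$ over the real radial states is $1/2$.
\end{theorem}

Our last result concerns the action of one control on several states. Let $1_R$ be the multiplication by the characteristic function of the ball $|x|<R$.

\begin{theorem}\label{T4}
There is an absolute constant $C$ with the following property. Let $\alpha\in W^{1,1}_{loc}([0,\infty))$ be real, $R>0$, $\|\phi_1\|=\|\phi_2\|=1$, and let $G_R(t)$ be the Gram matrix of $1_RU_\alpha(t)\phi_1$ and $1_RU_\alpha(t)\phi_2$. Then
\begin{equation}
\int_0^\infty\det G_R(t)\,dt\le CR^2. \label{pair}
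\end{equation}
Consequently, for every density matrix $\rho$, with largest eigenvalue $\|\rho\|$,
\begin{equation}
\int_0^\infty\Big(\Tr\big[1_RU_\alpha(t)\rho\,U_\alpha(t)^*\big]-\|\rho\|\Big)_+^2dt\le CR^2. \label{mixed}
\end{equation}
\end{theorem}

In particular, for any such $\alpha$, the states with $\lim_{R\to\infty}\sup_{t\ge0}\|(1-1_R)U_\alpha(t)\phi\|=0$ form a space of dimension at most one. No periodicity or boundedness of $\alpha$ is assumed.

Theorem \ref{T1} is proved in Sections 3--5, and Theorems \ref{T2} and \ref{T3} are deduced from it in Section 6. Theorem \ref{T4} is independent of them and is proved in Sections 7 and 8.

\section{The Linear System and its Boundary Values}

In Sections 3--5 we use only the following hypothesis.

\medskip
\noindent\textbf{(H)} \emph{$A\ge0$ is a selfadjoint operator on a separable Hilbert space $\mathcal H$, with form $h_0$ and form domain $Q$. The linear functional $q:Q\to\C$ is bounded for the form norm and unbounded for the norm of $\mathcal H$. The operator $H_\alpha$ is defined by the form $h_\alpha(\chi,\psi)=h_0(\chi,\psi)+\alpha\,\overline{q(\chi)}\,q(\psi)$.}

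\medskip
In our model $A=H_0$ and $q(\psi)=\sqrt{4\pi}\,u(0)$ is the charge of the state. Up to a shift of the energy, (H) also holds for a point interaction in dimension one or two, or in a bounded domain.

In general we set $\mathcal D_0=\{\chi\in D(A):q(\chi)=0\}$ and read $A\chi$ for $-\Delta\chi$ in (\ref{lin}) and (\ref{dual}). The space $\mathcal D_0$ is dense, since $q$ is unbounded on the form core $D(A)$. Let $S$ be the restriction of $A$ to $\mathcal D_0$, and let $\mathcal D=D(S^*)$. Both spaces carry the graph norm.

For $\lambda>0$ define $g_\lambda\in Q$ by
\begin{equation}
h_0(\chi,g_\lambda)+\lambda(\chi,g_\lambda)=\overline{q(\chi)}\qquad\forall\chi\in Q, \label{green}
\end{equation}
and put $m_\lambda=q(g_\lambda)$, $\sigma_\lambda=\|g_\lambda\|$. Then $S^*g_\lambda=-\lambda g_\lambda$ and $q((A+\lambda)^{-1}\psi)=(g_\lambda,\psi)$. The Schwarz inequality gives
\begin{equation}
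|q(\psi)|^2\le m_\lambda\big(h_0(\psi,\psi)+\lambda\|\psi\|^2\big). \label{formb}
\end{equation}

\begin{lemma}\label{Lg}
As $\lambda\to\infty$, the quantities $m_\lambda$, $\sigma_\lambda$, $(\lambda\sigma_\lambda)^{-1}$ and $\sigma_\lambda/m_\lambda$ tend to zero, and $g_\lambda/\sigma_\lambda$ tends weakly to zero. Moreover
\begin{equation}
m_\lambda-m_{n\lambda}\ge\lambda\sigma_\lambda^2/2,\qquad\sigma_{n\lambda}\le\sigma_\lambda\qquad(n\ge2). \label{gap}
\end{equation}
\end{lemma}

\begin{proof}
We have $g_\lambda=(A+1)(A+\lambda)^{-1}g_1$. Let $\mu$ be $(E+1)^2$ times the spectral measure of $g_1$. Then
\[
m_\lambda=\int\frac{d\mu(E)}{E+\lambda},\qquad\sigma_\lambda^2=\int\frac{d\mu(E)}{(E+\lambda)^2},
\]
and both tend to zero. Since $q$ is unbounded, $g_1\notin D(A)$ and $\mu$ has infinite mass. By monotone convergence, $\lambda m_\lambda$ and $\lambda\sigma_\lambda$ tend to infinity. Hence $\sigma_\lambda^2/m_\lambda^2\le(\lambda m_\lambda)^{-1}\to0$. For $\chi\in\mathcal D_0$, (\ref{green}) gives $|(\chi,g_\lambda)|\le\|A\chi\|\sigma_\lambda/\lambda$, which proves the weak convergence. Finally, $m_\lambda$ and $\sigma_\lambda$ decrease with $\lambda$, and
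\[
m_\lambda-m_{2\lambda}=\lambda\int\frac{d\mu(E)}{(E+\lambda)(E+2\lambda)}\ge\frac{\lambda\sigma_\lambda^2}{2}.
\]
\end{proof}

In particular, by (\ref{formb}), $h_\alpha$ is closed and bounded below for every real $\alpha$.

\begin{lemma}\label{Lp}
The space $\mathcal D$ is continuously embedded in $Q$, and there is a continuous linear functional $p$ on $\mathcal D$ such that
\begin{equation}
h_0(\chi,\psi)=(\chi,S^*\psi)+\overline{q(\chi)}\,p(\psi),\qquad\chi\in Q,\ \psi\in\mathcal D. \label{bv}
\end{equation}
It vanishes on $D(A)$, and $p(g_\lambda)=1$. The operator $H_\alpha$ is the restriction of $S^*$ to $\{p+\alpha q=0\}$. If $v\in C^1([0,T];\mathcal D)$ and $iv'=S^*v$, then
\begin{equation}
\frac{d}{dt}\|v\|^2=2\im\big(\overline{p(v)}\,q(v)\big). \label{flux}
\end{equation}
\end{lemma}

\begin{proof}
For $\psi\in\mathcal D$ let $\psi_1=(A+1)^{-1}(S^*+1)\psi$. The difference $\psi-\psi_1$ is orthogonal to $(A+1)\mathcal D_0=\{g_1\}^\perp$, so $\psi=\psi_1+p(\psi)g_1$ with $p$ continuous. This gives the embedding and, by (\ref{green}), formula (\ref{bv}). The values of $p$ and the description of $H_\alpha$ are read off from (\ref{bv}). Taking $\chi=\psi=v$ there, and using $\frac d{dt}\|v\|^2=2\im(v,S^*v)$, we get (\ref{flux}).
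\end{proof}

\section{Storage of Mass in a Deep Bound State}

A solution of $iv'=S^*v$ is a controlled trajectory when the ratio $p(v)/q(v)$ is real. We now add to an arbitrary solution of norm less than one a term which carries the missing mass and makes this ratio real. The added term contains only the negative energies $-\lambda,-2\lambda,\dots$, so it does not radiate.

\begin{lemma}\label{Lstore}
Let $v\in C^\infty([0,T];\mathcal D)$ solve $iv'=S^*v$, with $\max_t\|v(t)\|<1$, and set $b=(1-\|v\|^2)^{1/2}$. For all large $\lambda$ there are a real function $\alpha_\lambda\in C^\infty[0,T]$ and $w\in C^\infty([0,T];\mathcal D)$ such that $w(t)\in D(H_{\alpha_\lambda(t)})$ and
\begin{equation}
\Big\|w-v-b\,e^{i\lambda t}\frac{g_\lambda}{\sigma_\lambda}\Big\|+\|iw'-S^*w\|\le\frac{C}{\lambda\sigma_\lambda}\qquad\text{on }[0,T], \label{store}
\end{equation}
with $C$ independent of $\lambda$. If $v$ ranges over the convex hull of finitely many such solutions, then $C$ and the lower bound on $\lambda$ are uniform, and $v\mapsto\alpha_\lambda\in C^1[0,T]$ is continuous.
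\end{lemma}

\begin{proof}
Write $m=m_\lambda$, $\sigma=\sigma_\lambda$, $\varepsilon=2/(\lambda\sigma)$, $p_0=p(v)$, $q_0=q(v)$ and $z=e^{i\lambda t}$. We look for $w$ in the form
\begin{equation}
w=v+\frac z\sigma\Big(b\,g_\lambda+ib'(A+\lambda)^{-1}g_\lambda\Big)-\frac1\sigma\sum_{n\ge2}k_n\xi_n(t)\,z^ng_{n\lambda},\qquad k_n=\frac{\sigma}{m-m_{n\lambda}}. \label{ansatz}
\end{equation}
By (\ref{gap}), $0<k_n\le\varepsilon$. Put
\[
\Xi=\sum_{n\ge2}\xi_nz^n,\qquad Y=\sigma p_0-\sum_{n\ge2}k_n\xi_nz^n,\qquad\xi_0=q_0-mp_0,\qquad\xi=\xi_0+i\sigma b'z+\Xi .
\]
Since $q((A+\lambda)^{-1}g_\lambda)=\sigma^2$, the boundary values of $w$ satisfy
\begin{equation}
\sigma\,p(w)=bz+Y,\qquad q(w)-m\,p(w)=\xi. \label{bvw}
\end{equation}
We now treat $z$ as an independent variable and solve, for each $t$, the Riemann--Hilbert problem
\begin{equation}
\im\big[\xi\,\overline{(bz+Y)}\big]=0\qquad\text{on }|z|=1. \label{RH}
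\end{equation}

The mean over the circle of the left hand side is
\[
\im\Big(\sigma\xi_0\bar p_0+i\sigma bb'-\sum_{n\ge2}k_n|\xi_n|^2\Big)=\sigma\big(\im(\bar p_0q_0)+bb'\big).
\]
By (\ref{flux}) and the definition of $b$, it vanishes for every $\Xi$. As the left hand side of (\ref{RH}) is real, it remains to cancel its Fourier modes of index $n\ge1$. Let $\Pi$ be the projection on these modes. Since $\Pi(\bar z\xi-z\bar\xi)=\bar z\,\Xi-\bar\xi_0z$, problem (\ref{RH}) is equivalent to
\begin{equation}
\Xi=\bar\xi_0z^2-\frac zb\,\Pi\big(\xi\bar Y-\bar\xi Y\big). \label{fix}
\end{equation}

We work in the Banach algebra of series $\sum_{n\in\mathbb Z}c_nz^n$ with norm $\sum2^{|n|}|c_n|$. Complex conjugation is an isometry of this algebra and $\Pi$ has norm one. The right hand side of (\ref{fix}) contains only modes $n\ge2$. Let $M$ bound $|\xi_0|$ for $t\in[0,T]$ and $\lambda\ge1$. On the ball $\|\Xi\|\le4M+1$, the last term of (\ref{fix}) has norm and Lipschitz constant $O(\sigma+\varepsilon)$, because $b$ is bounded below. By Lemma \ref{Lg}, for large $\lambda$ the right hand side maps this ball into its interior, with Lipschitz constant at most $1/2$. Hence it has a unique fixed point there.

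The right hand side is a real polynomial in $\Xi$. Its coefficients are smooth in $t$, with derivatives bounded uniformly in $\lambda$. By the implicit function theorem, $\Xi$ is smooth in $t$ and $\|\Xi\|+\|\partial_t\Xi\|\le C$. If $v$ ranges over the convex hull of finitely many solutions, all these bounds are uniform and $\Xi$ is also smooth in the barycentric coordinates.

We return to $z=e^{i\lambda t}$. The coefficients $\xi_n$ and their derivatives decay exponentially in $n$, so $w\in C^\infty([0,T];\mathcal D)$. For large $\lambda$ we have $|bz+Y|\ge b/2$. By (\ref{RH}), the function $\beta=\xi/(bz+Y)$ is real, and it is bounded uniformly in $\lambda$. By (\ref{bvw}), $q(w)=(m+\sigma\beta)\,p(w)$. Since $\sigma/m\to0$, the function
\[
\alpha_\lambda=-\frac1{m+\sigma\beta}
\]
is real and smooth for large $\lambda$, and $w(t)\in D(H_{\alpha_\lambda(t)})$ by Lemma \ref{Lp}.

Finally, using $S^*g_{n\lambda}=-n\lambda g_{n\lambda}$, we compute
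\[
iw'-S^*w=-\frac z\sigma\,b''(A+\lambda)^{-1}g_\lambda-\frac i\sigma\sum_{n\ge2}k_n\xi_n'\,z^ng_{n\lambda}.
\]
By (\ref{gap}), its norm is at most $C(\lambda^{-1}+\varepsilon)\le C\varepsilon$. The first term of (\ref{store}) is estimated in the same way from (\ref{ansatz}).
\end{proof}

\begin{remark}
In 3-D, $m_\lambda=4\pi\lambda^{-1/2}$ and $\sigma_\lambda^2=2\pi\lambda^{-3/2}$. Thus $\alpha_\lambda$ is the constant $-\sqrt\lambda/4\pi$ plus an oscillation of size $O(\lambda^{1/4})$, and the error in (\ref{store}) is $O(\lambda^{-1/4})$.
\end{remark}

\section{Proof of Theorem \ref{T1}}

\textbf{Part (i).} For $\chi\in\mathcal D_0$ we have $h_\alpha(\chi,\psi)=(A\chi,\psi)$. Hence every controlled trajectory is relaxed; this is immediate for $\phi\in Q$ and follows by density in general. For $v\in\mathcal K_T(\phi)$, the function $(\chi,v(t))$ has Lipschitz constant at most $\|A\chi\|$, and the integrated form of (\ref{lin}) passes to weak limits. By the Ascoli theorem, $\mathcal K_T(\phi)$ is compact for the uniform weak convergence. So $K_T(\phi)$ is weakly compact.

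Conversely, let $v\in\mathcal K_T(\phi)$, and extend it to $t>T$ by $e^{-i(t-T)A}v(T)$. Let $j_\delta\in C_c^\infty(0,\delta)$ be nonnegative with integral one, and set
\[
v_\delta(t)=(1-\delta)\int j_\delta(s)\,v(t+s)\,ds .
\]
This function is smooth with values in $\mathcal H$ and solves (\ref{lin}). It follows that $v_\delta\in C^\infty([0,T];\mathcal D)$ and $iv_\delta'=S^*v_\delta$. Moreover $\|v_\delta\|\le1-\delta$, and $v_\delta\to v$ weakly, uniformly in time. Since $\|v(t)\|\le\|v(0)\|$, the function $v$ is strongly continuous at $0$. Thus $v_\delta(0)\to\phi$ in norm, and $b_\delta=(1-\|v_\delta\|^2)^{1/2}$ satisfies $b_\delta(0)\to0$.

Apply Lemma \ref{Lstore} to $v_\delta$. By unitarity and the Duhamel estimate (\ref{duh}),
\begin{equation}
\sup_t\Big\|U_{\alpha_\lambda}(t)\phi-v_\delta(t)-b_\delta(t)e^{i\lambda t}\frac{g_\lambda}{\sigma_\lambda}\Big\|\le\|\phi-v_\delta(0)\|+b_\delta(0)+\frac{C_\delta}{\lambda\sigma_\lambda}. \label{track}
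\end{equation}
Choose first $\delta$ small and then $\lambda$ large. By Lemma \ref{Lg}, $U_{\alpha_\lambda}(\cdot)\phi$ is as close to $v$ as we wish for the uniform weak convergence.

To obtain a smooth control, replace $\alpha_\lambda$ with $\bar\alpha+\zeta_n(\alpha_\lambda-\bar\alpha)$, where $\zeta_n\in C_c^\infty(0,T)$, $0\le\zeta_n\le1$, $\|\zeta_n'\|_{L^1}\le2$ and $\zeta_n\to1$ pointwise. These functions are bounded in $W^{1,1}$ and tend to $\alpha_\lambda$ in $L^1$. By Lemma \ref{LA}, their trajectories converge uniformly in norm. The statement on the norm closure follows, because weak and strong convergence agree on the unit sphere.

\medskip
\textbf{Part (ii).} Let $y$ be an interior point of $LK_T(\phi)$. Choose $v_0,\dots,v_d\in\mathcal K_T(\phi)$ such that the simplex with vertices $Lv_j(T)$ contains a closed ball $\mathcal B$ with centre $y$ and radius $\epsilon>0$. For $x\in\mathcal B$, let $v^x$ be the convex combination of the $v_j$ with $Lv^x(T)=x$.

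The map $v\mapsto v_\delta$ is linear. By the last statement of Lemma \ref{Lstore}, the construction above applies to all the $v^x$ with the same $\delta$, $\lambda$ and $n$. It gives smooth controls $\alpha^x$, continuous in $x$ for the $C^1$ norm, such that $\Gamma(x)=LU_{\alpha^x}(T)\phi$ satisfies $|\Gamma(x)-x|\le\epsilon$. The map $\Gamma$ is continuous by Lemma \ref{LA}. By the Brouwer theorem, $x\mapsto y+x-\Gamma(x)$ has a fixed point in $\mathcal B$. At this point $\Gamma(x)=y$.

\medskip
\textbf{Part (iii).} For $\chi\in C^1([0,T];\mathcal D_0)$ and $v\in\mathcal K_T(\phi)$, equation (\ref{lin}) gives
\begin{equation}
(\chi(T),v(T))=(\chi(0),\phi)+\int_0^T(\chi'+iA\chi,v)\,dt. \label{ibp}
\end{equation}
On the real vector space $L^1(0,T;\mathcal H)\times\mathcal H$ define
\[
N(f,\eta)=\inf_\chi\big\{\re(\chi(0),\phi)+\|f+\chi'+iA\chi\|_{L^1}+\|\eta-\chi(T)\|\big\}.
\]
The right hand side of (\ref{dual}) is $N(0,\eta)$. By (\ref{ibp}), every relaxed trajectory satisfies
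\[
\re\int_0^T(f,v)\,dt+\re(\eta,v(T))\le N(f,\eta)\le\|f\|_{L^1}+\|\eta\| .
\]
So $N$ is finite and sublinear, and the inequality $\le$ holds in (\ref{dual}).

Fix $\eta_0$. By the Hahn--Banach theorem there is a real linear functional $\Lambda\le N$ with $\Lambda(0,\eta_0)=N(0,\eta_0)$. The upper bound on $N$ shows that
\[
\Lambda(f,\eta)=\re\int_0^T(f,v)\,dt+\re(\eta,v_T),\qquad\|v\|_{L^\infty(0,T;\mathcal H)}\le1,\quad\|v_T\|\le1,
\]
for some $v$ and $v_T$. For each $\chi$ we have $\Lambda(-\chi'-iA\chi,\chi(T))\le\re(\chi(0),\phi)$. Applying this to $\pm\chi$ and $\pm i\chi$ we obtain (\ref{ibp}), with $v_T$ in place of $v(T)$. Take for $\chi$ the product of a scalar function and a fixed vector of $\mathcal D_0$. It follows that $v$ has a weakly continuous representative which solves (\ref{lin}), with $v(0)=\phi$ and $v(T)=v_T$. Thus $N(0,\eta_0)=\re(\eta_0,v(T))$ for a relaxed trajectory $v$, and part (i) concludes the proof.

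\section{Ionization and Capture: Proof of Theorems \ref{T2} and \ref{T3}}

The scaling
\begin{equation}
u(t,r)\mapsto\sqrt R\,u(R^2t,Rr),\qquad\alpha(t)\mapsto R\,\alpha(R^2t) \label{scal}
\end{equation}
allows us to assume $4\pi\bar\alpha=-1$. For $\re\kappa>0$ put $e_\kappa(r)=\sqrt{2\re\kappa}\,e^{-\kappa r}$. Then $\psi_{\bar\alpha}=e_1$, with eigenvalue $-1$, and $e^{i\kappa^2t}e_\kappa$ solves (\ref{lin}). Set
\[
Z_T=\{(e_1,\psi):\psi\in K_T(\phi)\}.
\]
By Theorem \ref{T1}, this compact convex set is the closure of the range of $F_T$, and its interior points are attained by smooth controls. We shall use freely that solutions of (\ref{lin}) can be added and concatenated in time.

\begin{lemma}\label{Lint}
If $\psi\in K_{T_0}(\phi)$, $\|\psi\|<1$ and $T>T_0$, then $e^{i(T-T_0)}(e_1,\psi)$ is an interior point of $Z_T$.
\end{lemma}

\begin{proof}
For $|\zeta|\le(1-\|\psi\|)/2$ and $s=t-T_0\ge0$, the function
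\[
e^{-isH_{\bar\alpha}}\psi+\zeta\big(e^{is}e_1-e^{-isH_0}e_1\big)
\]
continues a relaxed trajectory ending at $\psi$. At $s=T-T_0$, the coefficient of $\zeta$ in its scalar product with $e_1$ is $e^{is}-(e_1,e^{-isH_0}e_1)$. This is not zero, since $H_0$ has absolutely continuous spectrum and therefore $|(e_1,e^{-isH_0}e_1)|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\tau=\inf\{T>0:0\in Z_T\}$. For $T<\tau$ the compact set $Z_T$ does not contain $0$, so $\inf|F_T|>0$.

Suppose that $0\in Z_{T_0}$ and $T>T_0$, and let $\psi\in K_{T_0}(e_1)$ be orthogonal to $e_1$. Fix $s\in(0,T-T_0)$. We may let $H_{\bar\alpha}$ act for a time $s$ either before or after the transfer from $e_1$ to $\psi$. Hence both $e^{is}\psi$ and $e^{-isH_{\bar\alpha}}\psi$ belong to $K_{T_0+s}(e_1)$. They are orthogonal to $e_1$. They are distinct unless $\psi=0$, because $\psi$ lies in the absolutely continuous subspace of $H_{\bar\alpha}$. In either case their midpoint has norm less than one. By Lemma \ref{Lint}, $0$ is interior to $Z_T$, and so it is attained.

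To prove $\tau<\pi$, note that $Z_T$ contains $e^{iT}$ and
\[
n(T)=(e_1,e^{-iTH_0}e_1)=\frac2\pi\int_0^\infty\frac{e^{-iTE}}{\sqrt E\,(1+E)^2}\,dE .
\]
The density is strictly decreasing, so $\im n(T)<0$ for $T>0$. Thus $n=|n|e^{-i\vartheta}$ with $\vartheta(T)\in(0,\pi)$ continuous and $\vartheta(0+)=0$. For some $T\in(0,\pi)$ we have $T+\vartheta(T)=\pi$. Then $0$ lies on the segment from $e^{iT}$ to $n(T)$, and $0\in Z_T$ by convexity.

For the lower bound take $\chi(r)=18r^2e^{-3r}\in H_0^2(0,\infty)$. It satisfies $\|\chi\|=1$, $\|\chi''\|=9$ and $(\chi,e_1)=9/\sqrt{128}$. If $v$ is relaxed and $v(T)\perp e_1$, then $|(\chi,v(T))|\le\sqrt{47/128}$. By (\ref{lin}), $9T\ge(9-\sqrt{47})/\sqrt{128}$. Hence $\tau>1/50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) The function $e^{-itH_0}\phi-e^{-itH_1}\phi$ is holomorphic in the lower half plane and continuous up to the real axis. If it vanished on $(0,T)$, it would vanish identically. Then $(H_0+\lambda)^{-1}\phi$ would belong to both domains and have zero charge, that is, $(g_\lambda,\phi)=0$ for all $\lambda>0$. Since $g_\lambda$ is a multiple of $e^{-\sqrt\lambda r}$, this would give $u=0$. So the two trajectories differ at some $T_0<T$. Their midpoint at that time has norm less than one, and Lemma \ref{Lint} applies.

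(ii) Let $\nu=1-\inf\{\|\psi\|^2:\psi\in K_T(\phi),\ T>0\}$, which is positive by the proof of (i). Fix $0<\varrho<\sqrt\nu$ and $\psi\in K_{T_0}(\phi)$ with $\|\psi\|^2+\varrho^2<1$. Choose $\kappa$ close to $1$ with $\gamma=-\im\kappa^2>0$. For $|\zeta|\le\varrho$ and $T_0\le t\le T$ put
\[
v_\zeta(t)=e^{-i(t-T_0)H_0}\big(\psi-\zeta e^{i\kappa^2(T_0-T)}e_\kappa\big)+\zeta e^{i\kappa^2(t-T)}e_\kappa .
\]
This solves (\ref{lin}) and $v_\zeta(T_0)=\psi$. We have $|e^{i\kappa^2(t-T)}|=e^{-\gamma(T-t)}$, and $e^{-isH_0}\psi$ tends weakly to zero as $s\to\infty$. Hence, as $T\to\infty$,
\[
\sup_{t,\zeta}\|v_\zeta(t)\|^2\le\|\psi\|^2+\varrho^2+o(1),\qquad(e_1,v_\zeta(T))=o(1)+\zeta\big((e_1,e_\kappa)+o(1)\big),
\]
where the terms $o(1)$ do not depend on $\zeta$. So $v_\zeta$ continues a relaxed trajectory when $T$ is large. Letting $\varrho\to\sqrt\nu$ and $\kappa\to1$, we see that any disc with centre $0$ and radius less than $\sqrt\nu$ is contained in $Z_T$ for all large $T$. This gives $\mathcal P(\phi)\ge\nu$, and the exact attainment of every $z$ with $|z|^2<\nu$.

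Conversely, let $\psi\in K_T(\phi)$ and $z=(e_1,\psi)$. Take $\kappa=1+i\epsilon$ with $\epsilon>0$, and the complex strength $\alpha=-\kappa/4\pi$. The form $h_\alpha$ is closed and sectorial, with $\im h_\alpha\le0$. By the Lumer--Phillips theorem, $e^{-isH_\alpha}$ is a contraction semigroup. Its orbits solve (\ref{lin}), and $e^{-isH_\alpha}e_\kappa=e^{i\kappa^2s}e_\kappa\to0$. Therefore
\[
1-\nu\le\lim_{s\to\infty}\|e^{-isH_\alpha}\psi\|^2\le\|\psi-ze_\kappa\|^2 .
\]
As $\epsilon\to0$, the right hand side tends to $\|\psi\|^2-|z|^2$. Hence $|z|^2\le\nu$.

(iii) Evolve $u$ freely on the whole line, restrict the result to $r>0$, and add the free evolution of $\phi^\perp$. This is a relaxed trajectory. By the standard asymptotics of the free propagator, the mass in $r<0$ tends to $\int_{-\infty}^0|\mathcal Fu|^2$. Thus (\ref{inc}) follows from (ii).

Now let $\phi$ be radial. Take $c\in L^2(\R)$ of norm one with $\mathcal Fc\in C_c^\infty(0,\infty)$, and a smooth function $0\le\zeta\le1$, equal to $0$ near $r=0$ and to $1$ for $r\ge1$. Put $\chi_R(t,r)=\zeta(r)(e^{it\partial_r^2}c)(r-R)$ for $R\ge2$. The function $(i\partial_t+\partial_r^2)\chi_R$ is supported in $0\le r\le1$. By nonstationary phase it is $O((R+t)^{-2})$ for $t\ge0$. By (\ref{ibp}), every $v\in\mathcal K_T(\phi_R)$ satisfies
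\[
\|v(T)\|\ge|(\chi_R(T),v(T))|\ge|(c,u)|-O(R^{-1}),
\]
uniformly in $T$. Using (ii) and then taking the supremum over $c$, we get $\limsup_R\mathcal P(\phi_R)\le1-\int_0^\infty|\mathcal Fu|^2$. Together with (\ref{inc}), this proves the stated limit. For a real radial state, $|\mathcal Fu|$ is even and the integral in (\ref{inc}) equals $1/2$.
\end{proof}

\section{Frequency Estimates for the Radial Equation}

We now prepare the proof of Theorem \ref{T4}. In this section $\alpha\in C^\infty(\R)$ is real, $4\pi\alpha=1$ outside a compact interval, and $u(t,r)$ is a radial solution of norm one which is \emph{regular} in the sense of Lemma \ref{LB}. The letter $C$ denotes absolute constants. Constants which may depend on $u$ and $\alpha$ are written $C_u$; they serve only to justify the computations.

Let $\hat u(E,r)=\int e^{itE}u(t,r)\,dt$ and $D_t=i\partial_t$. By the \emph{spectrum} of a function of $t$ we mean the support of its transform. By Lemma \ref{LB}, for almost every $E$ the function $\hat u(E,\cdot)$ solves $\hat u_{rr}+E\hat u=0$ and does not grow exponentially. Hence, for $k,\kappa>0$,
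\[
\hat u(k^2,r)=\frac\pi k\big(a_+(k)e^{ikr}+a_-(k)e^{-ikr}\big),\qquad\hat u(-\kappa^2,r)=\hat u(-\kappa^2,0)\,e^{-\kappa r}.
\]
Accordingly $u=u^++u^-$, where $u^-$ has spectrum in $(-\infty,0]$ and
\begin{equation}
u^+(t,r)=\sum_\pm\int_0^\infty a_\pm(k)\,e^{\pm ikr-itk^2}dk. \label{uplus}
\end{equation}
Fix a smooth function $0\le\theta\le1$ with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. The function $\theta_-(s)=\theta(8s+3)$ equals $1$ for $s\le-\frac14$ and $0$ for $s\ge-\frac18$.

\begin{lemma}\label{Lfreq}
We have $\|a_\pm\|_{L^2(0,\infty)}\le1$ and $|\partial_ru^-(t,r)|\le Cr^{-3/2}$. Moreover
\begin{equation}
|\theta_-(x^2D_t)u(t,r)|\le Cx^{-1/2}e^{-r/(3x)}\qquad(0<x\le r). \label{tail}
\end{equation}
\end{lemma}

\begin{proof}
For $c\in C_c^\infty(0,\infty)$ let $\varphi(t,r)=\int c(k)e^{\pm ikr-itk^2}dk$, so that $\|\varphi(t)\|\le\sqrt{2\pi}\|c\|$. We have
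\[
\frac d{dt}(\varphi,u)=-i(\bar\varphi u_r-\bar\varphi_ru)(t,0).
\]
The integral of the right hand side over $t\in\R$ is $\pm2\pi(c,a_\pm)$. Hence $2\pi|(c,a_\pm)|\le2\sqrt{2\pi}\|c\|$, which gives the first bound.

Let $\vartheta(s)=\theta_-(s)-\theta_-(s/4)$; it is supported in $[-1,-\frac18]$. For $\ell>0$ put $c_\ell(t)=\int_0^\infty e^{-r/\ell}u(t,r)\,dr$. Then $|c_\ell|\le\ell^{1/2}$ and $\hat c_\ell(-\kappa^2)=\hat u(-\kappa^2,0)/(\kappa+\ell^{-1})$. Thus, for $j=0,1$,
\[
\vartheta(\ell^2D_t)\partial_r^ju(\cdot,r)=\ell^{-1-j}M(\ell^2D_t)\,c_\ell,\qquad M(s)=\vartheta(s)\big(1+|s|^{1/2}\big)\big(-|s|^{1/2}\big)^je^{-|s|^{1/2}r/\ell}.
\]
The symbol $M$ has fixed compact support and $C^2$ norm at most $Ce^{-r/(3\ell)}$, because $\sqrt8<3$. The $L^1$ norm of its convolution kernel obeys the same bound. Therefore
\[
|\vartheta(\ell^2D_t)\partial_r^ju(t,r)|\le C\ell^{-1/2-j}e^{-r/(3\ell)}.
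\]
Summing over $\ell=2^n$, $n\in\mathbb Z$, with $j=1$, gives the bound on $\partial_ru^-$. Summing over $\ell=2^{-n}x$, $n\ge0$, with $j=0$, gives (\ref{tail}).
\end{proof}

We remove from $u$ the waves which are farther from the origin than their wavelength. Set
\[
\tilde u(\cdot,r)=\theta(r^2D_t)u(\cdot,r),\qquad u^\flat(\cdot,r)=1_{[1/2,\infty)}(r^2D_t)\tilde u(\cdot,r),\qquad f=(i\partial_t+\partial_r^2)\tilde u .
\]

\begin{lemma}\label{Lcut}
The function $\tilde u$ satisfies the same boundary condition (\ref{robin}) as $u$. The spectra of $\tilde u(\cdot,r)$ and $\tilde u_r(\cdot,r)$ lie in $(-\infty,2r^{-2}]$, and that of $f(\cdot,r)$ lies in $[r^{-2},2r^{-2}]$. Moreover
\begin{gather}
\|\tilde u(t)\|\le C,\qquad|\tilde u_r(t,r)|\le Cr^{-3/2}, \label{e1}\\
\|r^{-1}(u-\tilde u)\|_{L^2(dt\,dr)}+\|r^{-1}u^\flat\|_{L^2(dt\,dr)}+\|rf\|_{L^2(dt\,dr)}\le C. \label{e2}
\end{gather}
All the derivatives of $\tilde u$ belong to $L^\infty(\R;L^2(0,\infty))$, and
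\begin{equation}
(1+r)^{-1}\|\tilde u(\cdot,r)\|_{L^2(\R)}+\|\tilde u_r(\cdot,r)\|_{L^2(\R)}+\|f(\cdot,r)\|_{L^2(\R)}\le C_u. \label{e3}
\end{equation}
\end{lemma}

\begin{proof}
Let $a=|a_+|+|a_-|$. We have $k^Na\in L^2$ for every $N\ge0$, since $a\in L^2$ and the traces $u(\cdot,0)$, $u_r(\cdot,0)$ belong to all the Sobolev spaces on $\R$. Write $\tilde u=\tilde u^++u^-$, where $\tilde u^+$ is given by (\ref{uplus}) with $e^{\pm ikr}$ replaced by $\theta(k^2r^2)e^{\pm ikr}$. This replacement changes neither the value nor the derivative at $r=0$, so the boundary condition is preserved. Also
\[
f=\sum_\pm\int_0^\infty k^2\theta_\pm(kr)\,a_\pm(k)\,e^{-itk^2}dk,
\]
with $\theta_\pm$ bounded and supported in $[1,\sqrt2]$. The statements on the spectra follow.

For $j,n\ge0$,
\[
|\partial_t^j\partial_r^n\tilde u^+(t,r)|\le C_n\int_0^{\sqrt2/r}k^{2j+n}a(k)\,dk .
\]
By the Hardy inequality in the variable $1/r$, the norm of the right hand side in $L^2(dr)$ is at most $C_n\|k^{2j+n}a\|$. The same bound holds for the derivatives of $u^+$, by the Plancherel theorem. Since $u^-=u-u^+$, we obtain the first part of (\ref{e1}) and the statement on the derivatives. The Schwarz inequality gives $|\tilde u_r^+|\le Cr^{-3/2}$, and Lemma \ref{Lfreq} completes (\ref{e1}).

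The Plancherel theorem in $t$ reads
\[
\int_\R\Big|\int_0^\infty g(k)e^{-itk^2}dk\Big|^2dt=\pi\int_0^\infty|g(k)|^2\,\frac{dk}k .
\]
Hence the square of the left hand side of (\ref{e2}) is at most
\[
C\int_0^\infty a(k)^2\Big(\frac1k\int_{1/(2k)}^\infty\frac{dr}{r^2}+k^3\int_0^{2/k}r^2dr\Big)dk\le C .
\]
The same identity bounds $\tilde u_r^+$ and $f$ in (\ref{e3}). The bound for $u_r^-$ follows from $u(\cdot,0)\in H^{1/2}(\R)$, and that for $\tilde u$ from Lemma \ref{LB}.
\end{proof}

\section{Proof of Theorem \ref{T4} and Final Remarks}

\textbf{The virial identity.} Let $u=(u_1,u_2)$ be a pair of regular radial solutions of norm one, with the same $\alpha$. We use the notation of Section 7 componentwise, and we write $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$ for $\xi,\eta\in\C^2$. On the sector $\Omega=\{0<x<y\}$ define
\[
\Phi(t,x,y)=\tilde u(t,x)\wedge\tilde u(t,y).
\]
Then $\Phi=0$ on the diagonal, $\Phi_x=4\pi\alpha(t)\Phi$ at $x=0$, and
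\[
i\Phi_t+\Delta\Phi=\Theta,\qquad\Theta=f(x)\wedge\tilde u(y)+\tilde u(x)\wedge f(y).
\]
The momentum density of the outer particle, $J=\im(\bar\Phi\Phi_y)$, satisfies
\[
\partial_tJ+\operatorname{div}\mathbf T=\re(\bar\Theta\Phi_y-\bar\Phi\Theta_y),\qquad\mathbf T=\re(\Phi_y\nabla\bar\Phi-\bar\Phi\nabla\Phi_y).
\]
At $x=0$ the normal component of $\mathbf T$ vanishes, because $\alpha$ is real and does not depend on $y$. This is why the control does not appear in the estimate. On the diagonal $\Phi_x=-\Phi_y$, and the outward flux is $-2|\Phi_y|^2dy$. The $y$ component of $\mathbf T$ is $2|\Phi_y|^2-\frac12\partial_y^2|\Phi|^2$.

Let $\omega(y)=y^2/(1+y)^2$ and $B=2\omega\,\partial_y+\omega'$. Multiplying by $\omega$ and integrating by parts, we get
\begin{equation}
\frac d{dt}\int_\Omega\omega J=\mathcal Q(t)+2\int_0^\infty\omega\,|\Phi_y(t,y,y)|^2dy+\re\int_\Omega\bar\Theta\,B\Phi, \label{vir}
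\end{equation}
where, since $\omega'=2y/(1+y)^3$ and $\omega'''=12(y-1)/(1+y)^5$,
\[
\mathcal Q=\int_\Omega\Big(2\omega'|\Phi_y|^2+\frac{6(1-y)}{(1+y)^5}|\Phi|^2\Big)=\int_\Omega\Big(2\omega'\Big|\Phi_y-\frac{3\Phi}{2(1+y)}\Big|^2+\frac{3y}{(1+y)^5}|\Phi|^2\Big).
\]
The second expression follows from one more integration by parts in $y$. Adding four times the second expression to the first gives
\begin{equation}
5\int_\R\mathcal Q\,dt\ge X^2,\qquad X^2:=\int_\R\int_\Omega\Big(2\omega'|\Phi_y|^2+\frac{6|\Phi|^2}{(1+y)^4}\Big). \label{coer}
\end{equation}
The number $X$ is finite by (\ref{e1}) and (\ref{e3}). From the form of $\omega$ and from (\ref{e1}) we also have
\begin{equation}
\|y^{-1}B\Phi\|_{L^2(\R\times\Omega)}\le CX,\qquad\|B\tilde u(t)\|_{L^2(x,\infty)}\le\frac C{1+x},\qquad\Big|\int_\Omega\omega J\Big|\le C. \label{e4}
\end{equation}

\medskip
\textbf{The source term.} For $y>x$ put
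\[
Z(t,x,y)=1_{\{y>3x\}}\big(1-\theta_-(x^2D_t)\big)\tilde u(t,y),\qquad\Theta_2=f(x)\wedge Z,\qquad\Theta_1=\Theta-\Theta_2 .
\]
The difference $\tilde u(y)-Z$ equals $\tilde u(y)$ for $y\le3x$, and $\theta_-(x^2D_t)u(y)$ for $y>3x$. By (\ref{e1}) and (\ref{tail}), for all $t$ and $x$,
\[
\|y\,(\tilde u(y)-Z)\|_{L^2_y(x,\infty)}\le Cx,\qquad\|Z\|_{L^2_y(x,\infty)}\le C .
\]
Since $\Theta_1=f(x)\wedge(\tilde u(y)-Z)+\tilde u(x)\wedge f(y)$, estimate (\ref{e2}) gives $\|y\Theta_1\|_{L^2(\R\times\Omega)}\le C$. By (\ref{e4}),
\begin{equation}
\int_\R\int_\Omega|\Theta_1||B\Phi|\le CX. \label{s1}
\end{equation}

For $\Theta_2$ we use that $B\Phi=\tilde u(x)\wedge B\tilde u(y)$. By (\ref{e3}), (\ref{e4}) and (\ref{e2}),
\[
\int_\R\int_\Omega|\Theta_2||B\Phi|\le C_u\int_0^\infty\|f(\cdot,x)\|_{L^2(\R)}\,dx<\infty,
\]
so we may integrate first in $t$. Fix $y>3x$. The spectrum of $Z$ lies in $[-\frac14x^{-2},\infty)$, so that of $\Theta_2$ lies in $[\frac34x^{-2},\infty)$. The spectrum of $(\tilde u-u^\flat)(x)\wedge B\tilde u(y)$ lies in $(-\infty,(\frac12+\frac29)x^{-2}]$. As $\frac12+\frac29<\frac34$, these two functions are orthogonal in $L^2(\R)$. We may therefore replace $\tilde u(x)$ with $u^\flat(x)$ in $B\Phi$, and (\ref{e2}) gives
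\begin{equation}
\Big|\int_\R\int_\Omega\bar\Theta_2\,B\Phi\Big|\le\int_\R\int_0^\infty|f|\,|u^\flat|\,\|Z\|_{L^2_y}\|B\tilde u\|_{L^2_y}\,dx\,dt\le C. \label{s2}
\end{equation}
We integrate (\ref{vir}) over $[-N,N]$ and let $N\to\infty$. By (\ref{coer})--(\ref{s2}), $X^2\le C+CX$. Hence $X\le C$.

\medskip
\textbf{Conclusion.} Let $\Psi=u(x)\wedge u(y)$. By the Lagrange identity, $\det G_1(t)=\int_{0<x<y<1}|\Psi|^2$. We have
\[
\Psi-\Phi=(u-\tilde u)(x)\wedge u(y)+\tilde u(x)\wedge(u-\tilde u)(y),
\]
and by (\ref{e1}) and (\ref{e2}) this has norm at most $C$ in $L^2(\R\times\{0<x<y<1\})$. Together with $X\le C$, this proves (\ref{pair}) for $R=1$ and regular radial solutions.

For a general $\alpha$, fix $T$ and approximate $\alpha$ in $W^{1,1}(0,T)$ by smooth functions. Extend each of them to $\R$, equal to $1/4\pi$ outside a compact interval. The values at $t=0$ of the regular solutions are dense among the radial states. By Lemma \ref{LA}, the bound on $\int_0^T\det G_1\,dt$ passes to the limit. Letting $T\to\infty$ and using (\ref{scal}), we obtain (\ref{pair}) for all radial states and all $R$.

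For arbitrary states, let $G_R^{rad}$ be the Gram matrix of the radial parts. The square root of a Gram determinant is the norm of an exterior product. Therefore
\[
(\det G_R)^{1/2}\le(\det G_R^{rad})^{1/2}+\sum_{j=1,2}\|1_Re^{it\Delta}\phi_j^\perp\| .
\]
The last terms are controlled by the Kato smoothing inequality in $\R^3$, $\int_\R\||x|^{-1}e^{it\Delta}\phi\|^2dt\le C\|\phi\|^2$ (see \cite{KY}). This proves (\ref{pair}).

Finally, let $\rho$ have eigenvalues $\rho_j$ and eigenvectors $\phi_j$. Put $\gamma=1_RU_\alpha\rho\,U_\alpha^*1_R$, and let $G_R^{jk}$ be the Gram matrix associated with $\phi_j,\phi_k$. Since $\Tr\gamma^2\le\|\rho\|\Tr\gamma$,
\[
(\Tr\gamma-\|\rho\|)_+^2\le(\Tr\gamma)^2-\Tr\gamma^2=\sum_{j,k}\rho_j\rho_k\det G_R^{jk}.
\]
Integrating in time gives (\ref{mixed}). This concludes the proof of Theorem \ref{T4}.

\begin{remark}
Theorem \ref{T4} shows that Theorem \ref{T1}(i) does not extend to pairs of states. Let $V$ be a square well supported in $r<0$, such that $-\partial_r^2+V$ has exactly two bound states on the line. Let $u_1,u_2$ be an orthonormal basis of the span of their restrictions to $r>0$, and let $v_j(t)$ be the restriction to $r>0$ of $e^{-it(-\partial_r^2+V)}u_j$. Then $c_1v_1+c_2v_2$ is a relaxed trajectory whenever $|c_1|^2+|c_2|^2=1$. The Gram determinant of $1_Rv_1(t)$ and $1_Rv_2(t)$ has a positive lower limit as $t\to\infty$. On the other hand, (\ref{pair}) passes to weak limits by lower semicontinuity. So, for large $T$, no single sequence of controls approximates both $v_1$ and $v_2$ on $[0,T]$.
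\end{remark}

Some questions remain open. We have not computed $\tau$, nor decided whether exact ionization is possible at $T=T_*$. More generally, we do not know which boundary points of $Z_T$ are attained. Our controls grow without bound as the required precision increases, and Theorem \ref{T1} does not describe the reachable set under a bound on $\alpha$. The closure of the set of propagators, and the case of several interaction centres, also remain to be determined.

\appendix
\section*{Appendix A: The Evolution Equation}

We collect here the standard facts on the dynamics used above. For the construction by means of the charge equation, see \cite{Y}.

\begin{lemma}\label{LA}
Assume (H) and let $\alpha\in W^{1,1}(0,T)$ be real. There is a strongly continuous family of unitary operators $U_\alpha(t)$ such that, for $\phi\in Q$, the function $\psi=U_\alpha(\cdot)\phi$ is the unique solution in $L^\infty(0,T;Q)$ of
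\[
i\frac d{dt}(\chi,\psi)=h_{\alpha(t)}(\chi,\psi)\quad\forall\chi\in Q,\qquad\psi(0)=\phi .
\]
For $\phi\in\mathcal H$, the map $\alpha\mapsto U_\alpha(\cdot)\phi\in C([0,T];\mathcal H)$ is uniformly continuous for the $L^1$ distance on bounded subsets of $W^{1,1}$. If $w\in C^1([0,T];\mathcal D)$ and $w(t)\in D(H_{\alpha(t)})$ for all $t$, then
\begin{equation}
\|w(t)-U_\alpha(t)w(0)\|\le\int_0^t\|iw'-S^*w\|\,ds. \label{duh}
\end{equation}
\end{lemma}

\begin{proof}
Choose $\Lambda$ with $m_\Lambda\|\alpha\|_\infty\le1/2$. By (\ref{formb}), $\mathcal E=h_{\alpha(t)}(\psi,\psi)+\Lambda\|\psi\|^2$ is equivalent to the square of the form norm. Project the equation on the spectral subspace $\{A\le N\}$, where its generator is bounded. The norm is conserved and $\mathcal E'=\alpha'|q(\psi)|^2$. The Gronwall lemma gives a bound in $L^\infty(0,T;Q)$ which depends only on $\|\phi\|_Q$ and $\|\alpha\|_{W^{1,1}}$. A weak-$*$ limit as $N\to\infty$ is a solution.

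Any solution has its derivative in $L^\infty(0,T;Q')$. It is therefore continuous in $\mathcal H$, and scalar products of such functions can be differentiated. This gives conservation of the norm, uniqueness and (\ref{duh}). Surjectivity follows by solving backwards. For two strengths $\alpha,\beta$ we get
\[
\frac d{dt}\|U_\alpha\phi-U_\beta\phi\|^2\le2\,|\alpha-\beta|\,|q(U_\alpha\phi)|\,|q(U_\beta\phi)| .
\]
This proves the continuity statement for $\phi\in Q$, and by unitarity for all $\phi$.
\end{proof}

Now let $\alpha\in C^\infty(\R)$ be real, with $4\pi\alpha=1$ outside a compact subset of $(t_0,t_1)$, and let $H$ be the radial part of $H_{1/4\pi}$. We call a radial solution $u$ \emph{regular} if $u(t_0)\in\bigcap_nD(H^n)$.

\begin{lemma}\label{LB}
All the derivatives of a regular solution belong to $L^\infty(\R;L^2(0,\infty))$. Moreover
\[
\|\partial_t^nu(\cdot,r)\|_{L^2(\R)}\le C_{u,n}(1+r)\qquad(n\ge0,\ r\ge0).
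\]
\end{lemma}

\begin{proof}
Project the equation on $\{H\le N\}$, and let $u_n$ be the $n$-th time derivative of the projected solution. The values $u_n(t_0)$ are bounded in $Q$ uniformly in $N$. For $\chi$ in this subspace,
\[
i\frac d{dt}(\chi,u_n)=h_\alpha(\chi,u_n)+\overline{q(\chi)}f_n,\qquad f_n=\sum_{j<n}\binom nj\alpha^{(n-j)}q(u_j).
\]
Hence $|\frac d{dt}\|u_n\|^2|\le2|f_n||q(u_n)|$ and
\[
\frac d{dt}\Big[h_\alpha(u_n,u_n)+2\re\big(\bar f_nq(u_n)\big)\Big]=\alpha'|q(u_n)|^2+2\re\big(\bar f_n'\,q(u_n)\big).
\]
If $u_0,\dots,u_{n-1}$ are bounded in $Q$, then $f_n$ is bounded and $|f_n'|\le C_{u,n}(1+|q(u_n)|)$. By induction and the Gronwall lemma, each $u_n$ is bounded in $Q$ on $[t_0,t_1]$, uniformly in $N$. Outside this interval the energies are constant. We let $N\to\infty$ and recover the space derivatives from the equation. This proves the first statement, and also the second one on $[t_0,t_1]$.

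On each of the two remaining half lines,
\[
\partial_t^nu(t,r)=\sqrt{\frac2\pi}\int_0^\infty e^{-itk^2}\,\frac{k\cos kr+\sin kr}{\sqrt{1+k^2}}\,c(k)\,dk
\]
for some $c\in L^2(0,\infty)$. The fraction is bounded by $(1+r)k/\sqrt{1+k^2}$. By the Plancherel theorem in $t$, the norm of this function in $L^2(dt)$ is at most $(1+r)\|c\|$.
\end{proof}

\end{document}
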